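# Bayesian Variable Selection Under Sample Selection With Matérn Priors: Concentration at the Ends of the Identified Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian variable selection has been proposed as a way of choosing exclusion restrictions in sample selection models, and flexible error distributions are the usual protection against misspecification. We show that the two can fail when combined. With an unknown error distribution and no exclusion restriction, the outcome coefficients are identified only up to a line segment. We place a logistic Gaussian process prior on the error density, with a fixed Matérn covariance of smoothness $\nu>2$. We assume bounded continuous covariates, a compact coefficient space, and a smooth true error density with exponential tails. We obtain the exact leading term of the log marginal likelihood along the segment. It has order $n^{1/(\nu+2)}$ and is strictly convex, although all points of the segment are observationally equivalent. The posterior therefore concentrates on the endpoints, while the true value is interior. Variable selection rejects every true exclusion restriction with probability tending to one, under local and non-local priors alike. The failure extends to point-identified models. When a valid exclusion restriction of strength $\delta_n$ is imposed, the posterior is consistent if $|\delta_n|\gg n^{-(\nu+1)/(2\nu+4)}$ and inconsistent if $|\delta_n|\ll n^{-(\nu+1)/(2\nu+4)}$. By contrast, $|\delta_n|\gg n^{-1/2}$ suffices for consistent estimation when the covariate distribution is known.

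**Keywords:** exclusion restrictions, Gaussian process priors, marginal likelihood, non-local priors, partial identification, sample selection models.

## 1 Introduction

When the chance of observing an outcome depends on its value, the observed cases are not representative. Sample selection models (Heckman, 1979) correct for this by adding an equation for the observation process. Two choices largely determine the correction. One is the joint distribution of the errors, classically bivariate normal. The other is the set of exclusion restrictions, the variables that affect selection and have no effect on the outcome.

Iqbal et al. (2025) let the data make the second choice. They develop Bayesian variable selection (BVS) for the normal model with local and non-local priors (Johnson and Rossell, 2010), and show that it recovers the variables active in the Kullback–Leibler projection of the truth onto that model. When the errors are not normal, these need not be the variables that generated the data. They suggest a more flexible model as an extension, and flexible Bayesian error distributions have been used in this setting before (van Hasselt, 2011). This raises a basic question. Once distributional misspecification is removed, does BVS find the true exclusion restrictions?

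There are reasons to expect benign behaviour. Without normality or exclusion, the outcome coefficients are generally not point identified (Chamberlain, 1986), but they are confined to a line segment (Honoré and Hu, 2020). In regular finite-dimensional models with partial identification, the posterior remains spread over the identified set according to the conditional prior (Poirier, 1998; Gustafson, 2005; Moon and Schorfheide, 2012). One would thus expect the posterior to stay undecided between equivalent explanations, or to favour the sparsest.

We prove that neither happens under a standard nonparametric prior, the logistic Gaussian process with a fixed Matérn covariance of smoothness $\nu>2$. Our results hold for bounded continuous covariates, a compact coefficient space, and every true error density with exponential tails whose logarithm has bounded derivatives. We first compute the log marginal likelihood to leading order, including its constant. Along the identified segment it is a strictly convex function multiplied by $n^{1/(\nu+2)}$. The posterior is therefore driven to the most extreme coefficients that the data allow, and these are never the true ones. It follows that BVS discards all true exclusion restrictions, however many there are. We then find how strong a known exclusion restriction must be to overcome this effect. The threshold is polynomially larger than $n^{-1/2}$.

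That nonparametric priors can be informative about unidentified quantities has been noticed before. Florens and Simoni (2021) show that Gaussian and Dirichlet process specifications can identify a parameter in the Bayesian sense, which concerns truths drawn from the prior. Dhir et al. (2024) use marginal likelihoods to distinguish causal models that fit the data equally well. Linero (2024) shows that independent high-dimensional priors can force the prior on selection bias towards zero. In finite dimensions, Rousseau and Mengersen (2011) show how the prior chooses among equivalent representations of an overfitted mixture. Here the truth is not drawn from the prior, and we determine where the posterior goes, how fast, and how much identifying information is needed to stop it. The spectral part of the proof builds on Kac et al. (1953), Widom (1963) and Birman and Solomyak (1977). Seeger et al. (2008) used such eigenvalue asymptotics to bound the log determinants arising in Gaussian process prediction.

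Section 2 describes the model and Section 3 the priors. Section 4 presents the results, and Section 5 gives an explicit example. Section 6 discusses their scope. All proofs are in the Appendix.

## 2 Sample selection models

Let $\mathbf x_i\in\mathbb R^p$, with $p\ge2$ fixed, contain all candidate variables for both equations. The model is

$$
y_i^*=\mathbf x_i^\top\beta+e_i,\qquad s_i=1\{u_i\le \mathbf x_i^\top\alpha\},\qquad i=1,\dots,n, \tag{1}
$$

and we observe independent copies $z_i=(\mathbf x_i,s_i,y_i)$, where $y_i=y_i^*$ is recorded only if $s_i=1$. The errors $(e_i,u_i)$ are independent of $\mathbf x_i$ and have an unknown density $f$. This density absorbs the intercepts and the scale of the selection equation, so we set $|\alpha|=1$. We scale the covariates to lie inside the unit ball. Only the position of $u_i$ relative to the index matters, so we take $f$ to be supported on the strip $\mathbb S=\mathbb R\times[-1,1]$.

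Write $\theta=(\alpha,\beta)$ and

$$
F(e,t)=\int_{-1}^t f(e,u)\,du,\qquad \bar F(t)=1-\int F(e,t)\,de .
$$

Given $\mathbf x$, the likelihood $p_{\theta,f}(z)$ of an observation is $F(y-\mathbf x^\top\beta,\mathbf x^\top\alpha)$ if $s=1$, and $\bar F(\mathbf x^\top\alpha)$ if $s=0$. We denote the law of $z$ by $P_{\theta,f}$.

The likelihood is unchanged if $\beta$ is replaced by $\beta+c\alpha$ and $F(e,t)$ by $F(e+ct,t)$. The new function corresponds to an error density as long as it increases in $t$, that is, as long as $f+c\,\partial_eF\ge0$ over the range of the index. This is the source of the segment of Honoré and Hu (2020).

## 3 Bayesian variable selection

### 3.1 Formulation

Let $\Theta$ be the product of the unit sphere and a closed ball centred at the origin of $\mathbb R^p$. A model $\gamma=(\gamma^O,\gamma^S)$ lists the variables in the outcome and selection equations, with $\gamma^S$ non-empty. Let $\Theta_\gamma\subset\Theta$ be the set on which all other coefficients vanish.

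Given a prior $\Pi$ on $f$, independent of $\theta$, define

$$
m_n(\theta)=\int\prod_{i=1}^n\frac{p_{\theta,f}(z_i)}{p_{\rm true}(z_i)}\,d\Pi(f). \tag{2}
$$

Division by the true likelihood has no effect on inference. Under a prior $\pi$ on $\Theta$, the posterior of $\theta$ is proportional to $m_n\,d\pi$. With priors $\pi_\gamma$ on $\Theta_\gamma$, the Bayes factor is $B_{\gamma,\gamma'}=\int m_n\,d\pi_\gamma\big/\int m_n\,d\pi_{\gamma'}$.

### 3.2 Priors on the model parameters

For the error density we use the logistic Gaussian process prior (Lenk, 1988; van der Vaart and van Zanten, 2008),

$$
f(e,u)=\frac{h(e)\exp\{W(e,u)\}}{\mathcal Z},\qquad \mathcal Z=\int_{\mathbb S}h\exp(W). \tag{3}
$$

Here $h$ is the standard logistic density, and $W$ is a centred Matérn field on $\mathbb R^2$ with

$$
\operatorname{Cov}\{W(v),W(v')\}=\frac{\sigma^2}{(2\pi)^2}\int \frac{\exp\{i\xi^\top(v-v')\}}{(\lambda^2+|\xi|^2)^{\nu+1}}\,d\xi .
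$$

We call a BVS prior *standard* if it does not depend on $n$, every model has positive probability, and each $\pi_\gamma$ has a density that is continuous and positive wherever all included coefficients are non-zero. Densities are taken with respect to surface measure for $\alpha$ and Lebesgue measure for $\beta$. This covers Gaussian local priors and the MOM, eMOM and iMOM non-local priors, after normalizing $\alpha$ and truncating $\beta$, combined with a Beta-Binomial model prior.

## 4 Theoretical results

The data are generated by (1) with parameters $(\alpha_n,\beta_0,f_0)$, where $\alpha_n\to\alpha_0$. The main case is a fixed truth, $\alpha_n=\alpha_0$. Dependence on $n$ is needed only for weak exclusion restrictions.

Let $\varrho$ be the density of $\mathbf x^\top\alpha_0$ and $\mathcal T$ the interior of its support. Define

$$
G_0=\frac{\partial_eF_0}{f_0},\qquad c_-=-\Big(\sup_{\mathbb R\times\mathcal T}G_0\Big)^{-1},\qquad c_+=-\Big(\inf_{\mathbb R\times\mathcal T}G_0\Big)^{-1},\qquad \theta_c=(\alpha_0,\beta_0+c\alpha_0).
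$$

We use the following conditions.

- **C1.** The covariates have a bounded density $q$. It is positive and continuous on an open convex set $\mathcal X$ and zero elsewhere, and $t_0=\sup_{\mathcal X}|\mathbf x|<1$.
- **C2.** The function $\log f_0$ is infinitely differentiable on $\mathbb S$, and each of its derivatives of order at least one is bounded. Moreover, $f_0(e,u)\le C\exp(-a|e|)$ for some $a\in(0,1]$.
- **C3.** The ball defining $\Theta$ contains $\beta_0+c_\pm\alpha_0$ in its interior.
- **C4.** The prior on $f$ is (3), with fixed $\sigma,\lambda>0$ and $\nu>2$.

Condition C2 allows dependent and skewed errors, and does not require the tails to match those of $h$. It excludes Gaussian tails, for which the segment can reduce to a point. It also makes the truth smoother than a draw from the prior. In identified linear problems, that is the regime in which credible sets are conservative (Knapik et al., 2011). Condition C4 includes the common choice $\nu=5/2$.

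The following lemma is the version of the Honoré–Hu segment that we need.

**Lemma 1.** *Assume C1–C3.*

*(a) We have $-\infty<c_-<0<c_+<\infty$. For each $c\in(c_-,c_+)$ there is a density $f_c$ satisfying C2 such that $P_{(\alpha,\beta_0+c\alpha),f_c}=P_{(\alpha,\beta_0),f_0}$ for all $\alpha$ near $\alpha_0$.*

*(b) The set of $\theta\in\Theta$ such that $P_{\theta,f}=P_{\theta_0,f_0}$ for some density $f$ is $\{\theta_c:c_-\le c\le c_+\}$.*

Set

$$
\kappa=\frac1{\nu+2},\qquad \varepsilon_n=n^{-(\nu+1)/(2\nu+4)},\qquad K=\frac{\sigma^{2\kappa}(1-\kappa)\operatorname{Beta}(\frac12-\kappa,\frac12)}{8\pi\sin(\pi\kappa)},
$$

and, for $c\in[c_-,c_+]$,

$$
I(c)=K\int_{\mathcal T}\int_{\mathbb R}\left[\frac{\varrho(t)\,\{f_0(e,t)+c\,\partial_eF_0(e,t)\}^2}{F_0(e,t)}\right]^{\kappa}de\,dt. \tag{4}
$$

Our main result shows that $I$ governs the marginal likelihood.

**Proposition 1.** *Assume C1–C4.*

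*(i) For every closed $A\subset\Theta$ and every deterministic sequence of priors $\pi_n$,*

$$
n^{-\kappa}\log\int_A m_n\,d\pi_n\le-\min\{I(c):c\in[c_-,c_+],\ \theta_c\in A\}+o_p(1).
$$

*If there is no such $c$, the left side tends to $-\infty$ in probability.*

*(ii) Let $c\in(c_-,c_+)$, and let $\vartheta_n\in\Theta$ be deterministic with $|\vartheta_n-(\alpha_n,\beta_0+c\alpha_n)|=o(\varepsilon_n)$. Then*

$$
\log m_n(\vartheta_n)=-I(c)\,n^{\kappa}+o_p(n^\kappa).
$$

*(iii) The function $I$ is finite, continuous and strictly concave on $[c_-,c_+]$.*

The quantity $I(c)n^\kappa$ is the Occam penalty for estimating the error density when the coefficients equal $\theta_c$. The bracket in (4) measures the local information about $\log f$. The number of features of $\log f$ that the data resolve near a point grows as the power $\kappa$ of this information. Moving along the segment changes the error density linearly in $c$ and leaves the distribution of the data unchanged. Since $2\kappa<1$, the penalty is concave, and a strictly concave function is minimized only at an endpoint.

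Let $I_*=\min\{I(c_-),I(c_+)\}$ and $\Theta_*=\{\theta_c:c\in\{c_-,c_+\},\ I(c)=I_*\}$. This set is a single point unless the two endpoints tie. It never contains $\theta_0$.

**Corollary 1.** *Assume C1–C4 and a fixed truth. Suppose that $\log\pi\{|\theta-\theta_c|\le1/n\}=o(n^\kappa)$ for a dense set of $c\in(c_-,c_+)$, as holds for every standard BVS prior and every prior with a positive continuous density. For each open $U\supset\Theta_*$ there is $\eta>0$ such that, with probability tending to one,*

$$
\pi(\theta\notin U\mid z_1,\dots,z_n)\le\exp(-\eta n^\kappa).
$$

To state the consequence for variable selection, let $\gamma_0$ be the true model. Let $\gamma_1$ be obtained from it by adding every active selection variable to the outcome equation.

**Corollary 2.** *Assume C1–C4, a fixed truth and a standard BVS prior. Suppose that there is at least one true exclusion restriction, that is, an index $j$ with $\alpha_{0j}\ne0=\beta_{0j}$. Then $I(0)>I_*$ and*

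$$
\log B_{\gamma_0,\gamma_1}=-\{I(0)-I_*\}\,n^\kappa+o_p(n^\kappa).
$$

*For every such $j$, the posterior probability that variable $j$ enters the outcome equation tends to one in probability.*

Thus a correctly specified model loses to a larger model containing it, faster than any power of $n$. This reverses the direction of the overfitted Bayes factor rates of Iqbal et al. (2025) for the normal model. Non-local priors do not help. They penalize coefficients near zero, whereas the spurious coefficients here concentrate near $c_\pm\alpha_{0j}\neq0$.

One might attribute all this to the lack of point identification. Our last result shows that the effect also overrides real information in the data. Suppose that a valid exclusion restriction is known and imposed, so that $\beta_0$ is identified for every $n$.

**Proposition 2.** *Assume C1–C4, $\beta_{0j}=0$ and $\alpha_{nj}=\delta_n\ne0$. Let $\pi$ be a fixed prior with a positive continuous density on $\Theta\cap\{\beta_j=0\}$.*

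*(i) If $|\delta_n|/\varepsilon_n\to\infty$, the posterior of $\beta$ is consistent. For some constant $C$, it gives probability $1-o_p(1)$ to $\{|\beta-\beta_0|\le C\varepsilon_n/|\delta_n|\}$.*

*(ii) If $|\delta_n|/\varepsilon_n\to0$, the conclusion of Corollary 1 holds, so the posterior of $\beta$ is inconsistent.*

*(iii) If $q$ is known, there is an estimator with $|\hat\beta-\beta_0|=O_p(n^{-1/2}|\delta_n|^{-1})$.*

For $\nu=5/2$, the posterior is therefore inconsistent throughout the range $n^{-1/2}\ll|\delta_n|\ll n^{-7/18}$, where the estimator in (iii) is consistent. Knowing $q$ does not change the posterior.

## 5 An example without selection bias

Let $\beta_0=0$ and $f_0(e,u)=h(e)/2$. The outcome is logistic noise, independent of the covariates and of selection. The true error density corresponds to $W=0$, the centre of the prior.

Here $F_0(e,t)=h(e)(1+t)/2$ and $G_0(e,t)=-(1+t)\tanh(e/2)$. With $t_+=\sup\mathcal T$, we obtain $c_\pm=\pm1/(1+t_+)$ and

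$$
I(c)=K\int_{\mathcal T}\int_{\mathbb R}\left\{\frac{\varrho(t)h(e)}{2(1+t)}\right\}^{\kappa}\{1-c(1+t)\tanh(e/2)\}^{2\kappa}\,de\,dt .
$$

This function is even, so the true value $c=0$ has the largest penalty on the whole segment. Under C1, C3, C4 and any standard BVS prior, the posterior of $\beta$ concentrates on the pair $\pm\alpha_0/(1+t_+)$. Every variable that affects selection is declared to affect an outcome that is pure noise.

## 6 Discussion

Replacing a parametric error distribution by a nonparametric prior removes misspecification, but introduces an Occam penalty that grows polynomially in $n$. In the sample selection model this penalty depends on the unidentified direction of the coefficients. Under our conditions it dominates both the coefficient priors and the information in a weak exclusion restriction. High posterior inclusion probabilities from such a model should therefore not be read as evidence against an exclusion restriction.

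The results support placing the nonparametric prior on the distribution of the observed data, and deriving the identified set from it. Kline and Tamer (2016) develop this reduced-form approach, and Tamer and Walker (2026) give a nonparametric version for discrete response models.

Our conclusions are asymptotic, and we have not determined the sample sizes at which they become visible. They concern fixed Matérn hyperparameters and smooth truths. We make no claim about hyperpriors that adapt the amplitude or smoothness, about Dirichlet process mixtures, or about the boundary case $|\delta_n|\asymp\varepsilon_n$.

## Appendix: Proofs

Put $R=n^{\kappa/2}$, so that

$$
n^\kappa=R^2,\qquad \sqrt n=R^{\nu+2},\qquad \varepsilon_n=R^{-\nu-1}.
$$

The true law of one observation is $P$, and $\mathbb P_n$ is the empirical measure. "With high probability" (w.h.p.) means with probability tending to one. The constants $C,c_0>0$ do not depend on $n$ and may change from line to line. We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le C(\log n)^CB$.

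### A.1 Identification and tests

*Proof of Lemma 1(a).* By C2, the ratio $f_0(e,u)/f_0(e,t)$ is bounded above and away from zero, and has bounded derivatives. Hence $G_0$ and $F_0/f_0$ are bounded with bounded derivatives, and $F_0/f_0$ is bounded away from zero for $t\ge-t_0$. Since $F_0(\cdot,t)$ is positive and vanishes at $\pm\infty$, the function $G_0$ takes both signs. This gives the claim about $c_\pm$.

For $c\in(c_-,c_+)$, the function $1+cG_0$ is bounded below by a positive constant on $\mathbb R\times\mathcal T'$, for some open interval $\mathcal T'\supset\overline{\mathcal T}$. Choose a smooth $k$ with $k(t)=t$ near $\overline{\mathcal T}$, $0\le k'\le1$, and $k'=0$ outside $\mathcal T'$. Set

$$
F_c(e,t)=F_0(e+ck(t),t),\qquad f_c(e,t)=\partial_tF_c(e,t)=\{f_0\,(1+ck'G_0)\}(e+ck(t),t).
$$

Then $f_c$ is a density satisfying C2, and the two likelihoods agree. $\square$

For $c=c_\pm$, the same construction, with $k(t)$ the projection of $t$ onto $\overline{\mathcal T}$, gives a non-negative density. So the whole segment is compatible with $P_{\theta_0,f_0}$. The statistics in the next proof show that no other point is, which gives Lemma 1(b).

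Let $J_\alpha=\mathrm{Id}-\alpha\alpha^\top$ and $\rho_n(\theta)=|J_\alpha\alpha_n|+|J_\alpha(\beta-\beta_0)|$.

**Lemma 2.** *Let $\pi_n$ be any sequence of priors.*

*(a) There is $c_0>0$ such that, whenever $\sqrt n\,r_n\to\infty$, we have $\int_{\{\rho_n\ge r_n\}}m_n\,d\pi_n\le n\exp(-c_0nr_n^2)$ w.h.p.*

*(b) Every point outside $\{\theta_c:c_-\le c\le c_+\}$ has a neighbourhood $U$ with $\int_Um_n\,d\pi_n\le\exp(-c_0n)$ w.h.p., for some $c_0>0$.*

*Proof.* For any event $E$ and set $A$,

$$
\mathbb E\Big[1_E\int_Am_n\,d\pi_n\Big]\le\sup_{\theta\in A,\ f}P_{\theta,f}^n(E). \tag{5}
$$

(a) Fix a non-zero $\chi\in C_c^\infty(\mathcal X)$ with $\chi\ge0$. Let $M_\theta(z)$ stack the two vectors

$$
s\,\phi(y-\mathbf x^\top\beta)\,J_\alpha\nabla\chi(\mathbf x)/q(\mathbf x),\qquad \phi\in\{1,\arctan\}.
$$

Under $P_{\theta,f}$, the conditional mean of $s\phi(y-\mathbf x^\top\beta)$ depends only on $\mathbf x^\top\alpha$. Integrating along directions orthogonal to $\alpha$ gives $P_{\theta,f}M_\theta=0$.

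Under $P$, integration by parts shows that the block for $\phi$ has mean

$$
-J_\alpha\iint\chi(\mathbf x)\big\{(\beta_0-\beta)\,\phi'\,F_0+\alpha_n\,\phi\,f_0\big\}\,de\,d\mathbf x .
$$

Here $\phi,\phi'$ are evaluated at $e+\mathbf x^\top(\beta_0-\beta)$, and $F_0,f_0$ at $(e,\mathbf x^\top\alpha_n)$. The first block controls $|J_\alpha\alpha_n|$. The second then controls $|J_\alpha(\beta-\beta_0)|$, because $\phi'>0$ and $\Theta$ is compact. The class $\{M_\theta\}$ is bounded and Lipschitz in $\theta$. Therefore

$$
|PM_\theta|\ge c_1\rho_n(\theta),\qquad \sup_\theta|(\mathbb P_n-P)M_\theta|=O_p(n^{-1/2}), \tag{6}
$$

for some $c_1>0$. The second statement is the usual maximal inequality for such classes (van der Vaart, 1998, Example 19.7 and Corollary 19.35).

Let $E$ be the event that this supremum is at most $c_1r_n/2$. If $\rho_n(\theta)\ge r_n$, then $|\mathbb P_nM_\theta|\ge c_1r_n/2$ on $E$. Hoeffding's inequality gives $P^n_{\theta,f}(E)\le C\exp(-c_0nr_n^2)$. Now use (5) and Markov's inequality.

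(b) By (a), it remains to treat $\theta^*=(-\alpha_0,\beta_0+c\alpha_0)$ for any $c$, and $\theta^*=\theta_c$ for $c\notin[c_-,c_+]$. For non-negative $\phi\in C_c^\infty(\mathbb R\times\mathcal X)$, put

$$
g_\theta(z)=-s\,(\alpha^\top\nabla_{\mathbf x}\phi)(y-\mathbf x^\top\beta,\mathbf x)/q(\mathbf x),
$$

where the gradient acts on the second argument. Then $P_{\theta,f}\,g_\theta=\iint\phi(e,\mathbf x) f(e,\mathbf x^\top\alpha)\ge0$ for every $f$. On the other hand,

$$
P_{\theta_0,f_0}\,g_{\theta^*}=\pm\iint\phi(e,\mathbf x)\,(f_0+c\,\partial_eF_0)(e+c\,\mathbf x^\top\alpha_0,\mathbf x^\top\alpha_0)\,de\,d\mathbf x,
$$

with the sign of the first component of $\theta^*$. In both cases some $\phi$ makes this negative. By continuity, $\sup_{\theta\in U}\mathbb P_ng_\theta\le-c_0$ w.h.p. for a neighbourhood $U$ of $\theta^*$. Hoeffding's inequality and (5) finish the proof. $\square$

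### A.2 Singular values

For a compact operator $A$, let $N(\tau,A)$ count its singular values exceeding $\tau$. We repeatedly use Ky Fan's inequality,

$$
N(\tau_1+\tau_2,A_1+A_2)\le N(\tau_1,A_1)+N(\tau_2,A_2).
$$

Let $b(\xi)=\sigma(\lambda^2+|\xi|^2)^{-(\nu+1)/2}$, and write $b(D)$ for the corresponding Fourier multiplier. It maps $L^2(\mathbb R^2)$ isometrically onto the Cameron–Martin space $\mathbb H$ of $W$, which is $H^{\nu+1}(\mathbb R^2)$ with an equivalent norm.

Let $Q\subset\mathbb S$ be a finite union of disjoint rectangles $E_j\times[t_j,t_j']$, where $E_j$ may be $\mathbb R$. Define $V_{m,g}:\mathbb H\to L^2(Q)$ on the $j$th rectangle by

$$
V_{m,g}w(e,t)=m(e,t)\int_{t_j}^tg(e,u)w(e,u)\,du .
$$

We require $\|g\|_{C^2}<\infty$ and $\|m\|_*=\sup\exp(a|e|/2)|m(e,t)|<\infty$.

**Lemma 3.** *Let $\nu>1$ and $\Lambda=\sigma^{2\kappa}\operatorname{Beta}(\frac12-\kappa,\frac12)/(4\pi^2)$.*

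*(a) For all $\tau>0$, $N(\tau,V_{m,g})\le C(\|m\|_*\|g\|_{C^2}/\tau)^{2\kappa}$.*

*(b) As $\tau\to0$, $\tau^{2\kappa}N(\tau,V_{m,g})\to\Lambda\int_Q|mg|^{2\kappa}$.*

*(c) The restriction map from $\mathbb H$ to $L^2$ of any unit square has $N(\tau,\cdot)\le C\tau^{-2/(\nu+1)}$.*

*Proof.* For $0<\zeta\le1$, let $\|A\|_\zeta^\zeta$ be the sum of the $\zeta$th powers of the singular values. With $\Box_k$ the unit lattice cubes in dimension one or two, we have the Birman–Solomyak bound

$$
\|m\,\phi(D)\|_\zeta^\zeta\le C\sum_j\sup_{\Box_j}|m|^\zeta\sum_k\sup_{\Box_k}|\phi|^\zeta . \tag{7}
$$

Indeed, $\|\cdot\|_\zeta^\zeta$ is subadditive. The operators $1_{\Box_j}1_{\Box_k}(D)$ all have the same singular values, and these decay faster than any power, by Taylor expansion of the Fourier kernel.

*Reduction to a multiplier.* Put $v_l=(1+\partial_u)^{-l}w$ and $g_l=(1-\partial_u)^lg$. Two integrations by parts give

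$$
\int_{t_j}^tgw\,du=\big[gv_1+g_1v_2\big]_{t_j}^t+\int_{t_j}^tg_2v_2\,du .
$$

So $\|V_{m,g}w-mgv_1\|$ is at most $C\|m\|_*\|g\|_{C^2}$ times a sum of exponentially weighted $L^2$ norms. These are the norms of $v_2$ on $\mathbb S$, and of $v_1$ and $v_2$ on the lines $u=t_j$.

By (7), the operator for $v_2$ has finite $\|\cdot\|_\zeta$ if $\zeta(\nu+1)>1$ and $\zeta(\nu+3)>2$. The traces on lines are bounded from $\mathbb H$ into $H^{\nu+1/2}(\mathbb R)$, so their weighted versions have finite $\|\cdot\|_\zeta$ if $\zeta(\nu+\frac12)>1$. As $\nu>1$, some $\zeta<2\kappa$ meets all three requirements. The remainder therefore satisfies (a) and contributes nothing to (b).

It remains to study $\tilde m\,b_1(D)$ on $L^2(\mathbb R^2)$, where $\tilde m=mg1_Q$ and $b_1=b/|1+i\xi_2|$.

*Parts (a) and (c).* We have $b_1\le b_*:=\sigma|\xi|^{-\nu-1}|\xi_2|^{-1}$. In polar coordinates, the set $\{b_*>\tau\}$ has area $4\pi^2\Lambda\tau^{-2\kappa}$. Since $b_1$ varies by a bounded factor on each unit square, at most $C\tau^{-2\kappa}$ squares meet $\{b_1>\tau\}$.

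Normalize $\|\tilde m\|_*=1$. The part of the operator where $b_1\le\tau/2$ has norm at most $\tau/2$. By (7), the rest has $\|\cdot\|_\zeta^\zeta\le C\tau^{\zeta-2\kappa}$. This proves (a). The same argument with $b$ in place of $b_1$ proves (c).

*Part (b).* Let $r=\tau^{-\kappa}$ and $E_\delta=\{|\xi|\le1/\delta,\ |\xi_2|\ge\delta\}$. Split $b_1$ into three parts.

1. On $rE_\delta$ it equals $\tau\phi(\xi/r)+o(\tau)$ uniformly, where $\phi=b_*1_{E_\delta}$.
2. The part outside $rE_\delta$ with $b_1<\epsilon\tau$ gives an operator of norm at most $C\epsilon\tau$.
3. For the remaining part, (7) gives $N(\epsilon\tau,\cdot)\le C\epsilon^{-\zeta}r^2\int_{\{b_*\ge c_0\epsilon\}\setminus E_{2\delta}}b_*^\zeta$ for small $\tau$. The integral tends to zero with $\delta$, because $\zeta<2\kappa$.

For the first part we use the classical Szegő argument. Put $M=\tilde m^2$ and $\Phi=\phi^2(D/r)$. The Hilbert–Schmidt norm of $M\Phi$ is $O(r)$. That of the commutator satisfies

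$$
\|[M,\Phi]\|_2^2=Cr^2\int|\hat M(\xi)|^2\,\|\phi^2(\cdot+\xi/r)-\phi^2\|^2_{L^2}\,d\xi=o(r^2).
$$

Reordering the factors thus gives, for every integer $l\ge1$,

$$
\operatorname{tr}(M\Phi)^l=\operatorname{tr}(M^l\Phi^l)+o(r^2)=\frac{r^2}{4\pi^2}\int M^l\int\phi^{2l}+o(r^2).
$$

The operators are uniformly bounded, so the method of moments applies. For $x>0$, it shows that $r^{-2}N(x,\tilde m\phi(D/r))$ tends to $(4\pi^2)^{-1}$ times the volume of $\{(v,\xi):|\tilde m(v)|\phi(\xi)>x\}$. Combine the three parts by Ky Fan's inequality, and let $\delta\to0$ and then $\epsilon\to0$. $\square$

Both bounds below involve the function $\psi(x)=\log(1+x)-x/(1+x)$. For a Hilbert–Schmidt operator $A$,

$$
\operatorname{tr}\psi(A^*A)=\int_0^\infty N(\sqrt x,A)\frac{x\,dx}{(1+x)^2},\qquad\text{and}\qquad \frac\Lambda2\int_0^\infty\frac{x^{1-\kappa}\,dx}{(1+x)^2}=K. \tag{8}
$$

### A.3 Proof of Proposition 1(i)

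By compactness and Lemma 2(b), it suffices to prove the following. For $c\in[c_-,c_+]$ and $\eta>0$, there is a neighbourhood $U$ of $\theta_c$ such that w.h.p.

$$
\log\int_Um_n\,d\pi_n\le-\{I(c)-3\eta\}R^2. \tag{9}
$$

**Step 1: localization.** On $\mathbb R\times\mathcal T$, write $F_c(e,t)=F_0(e+ct,t)$ and $f_c=\partial_tF_c\ge0$. For $\chi\in C_c^\infty(\mathcal X)$ with $0\le\chi\le q$, let $\varrho^\chi_\alpha(t)$ be the integral of $\chi$ over $\{\mathbf x^\top\alpha=t\}$. By monotone convergence, we can choose $\chi$ and a finite union $Q\subset\mathbb R\times\mathcal T$ of disjoint closed squares such that $f_c$ and $\varrho^\chi_{\alpha_0}$ are positive on $Q$ and

$$
K\int_Q(\varrho^\chi_{\alpha_0}f_c^2/F_c)^\kappa\ge I(c)-\eta. \tag{10}
$$

Using auxiliary randomization, retain observation $i$ with probability $s_i\chi(\mathbf x_i)/q(\mathbf x_i)$. Let $\theta^\circ=(\alpha^\circ,\beta^\circ)$ be near $\theta_c$, and put $\varrho^\circ=\varrho^\chi_{\alpha^\circ}$. Under $P$, the retained points $(y-\mathbf x^\top\beta^\circ,\mathbf x^\top\alpha^\circ)$ have sub-density

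$$
\varrho^\circ(t)F^\circ(e,t):=\int_{\{\mathbf x^\top\alpha^\circ=t\}}\chi(\mathbf x)\,F_0\big(e+\mathbf x^\top(\beta^\circ-\beta_0),\mathbf x^\top\alpha_n\big)\,d\mathbf x .
$$

Under $P_{\theta^\circ,f}$ they have sub-density $\varrho^\circ F$. Put $f^\circ=\partial_tF^\circ$. As $(\theta^\circ,\alpha_n)\to(\theta_c,\alpha_0)$, the functions $\varrho^\circ,F^\circ,f^\circ$ converge to $\varrho^\chi_{\alpha_0},F_c,f_c$ in every $C^k(Q)$. Hence, for small $U$ and large $n$, they are bounded away from zero and bounded in $C^{\lceil\nu\rceil+2}(Q)$. All estimates below are uniform in $\theta^\circ\in U$.

Let $\mathbb K=[-L,L]\times[-1,1]$ contain $Q$ in its interior. Split $W=W_1+W_2$ into its frequencies below and above $R$. Let $\mathcal W$ be the event that, on $\mathbb K$,

$$
\|W\|_{C^1}+\|W_1\|_{H^{\nu+1}}+R^{\nu+1}\|W_2\|_{L^2}+R^{\nu}\|W_2\|_{H^1}\le R\log n .
$$

By the spectral representation, the left side has mean $O(R)$. It is bounded by a constant on the unit ball of $\mathbb H$. Gaussian concentration (Borell, 1975) gives $\Pi(\mathcal W^c)\le\exp(-c_0R^2\log^2n)$. By Markov's inequality, we may restrict (2) to $\mathcal W$.

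On $\mathcal W$, the function $\log f$ is $\tilde O(R)$-Lipschitz on $\mathbb K$. Since $\int f=1$, this gives $f\lesssim R^2$ and $|\nabla F|\lesssim R^3$ there.

**Step 2: binning.** Partition $U$ into at most $n^C$ pieces of diameter at most $n^{-2}$. Fix one piece and a point $\theta^\circ$ in it. Divide each square of $Q$ into equal square cells with side between $\ell$ and $2\ell$, where

$$
\ell=1/(R\log^2n).
$$

Count the retained points, in the coordinates of $\theta^\circ$, that fall in each cell. Put all other observations in one extra category.

Let $N_k$ be the counts and $\mu_k$ their means under $P$, so that $\mu_k\asymp n\ell^2$ for the cells. Write their means under $P_{\theta,f}$ as $\mu_k(1+\Delta_k)$. Given the counts, the conditional expectation of the full likelihood ratio is $\exp(\mathcal L)$, where

$$
\mathcal L=\sum_k\{N_k\log(1+\Delta_k)-\mu_k\Delta_k\}.
$$

We have used $\sum_k\mu_k\Delta_k=0$. By the conditional Markov inequality and a union bound, w.h.p. the contribution of every piece is at most $n^C$ times the prior integral of $\exp(\mathcal L)$ over that piece and $\mathcal W$.

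Put $Z_k=(N_k-\mu_k)/\sqrt{\mu_k}$ and $v_k=\sqrt{\mu_k}\Delta_k$. By Bernstein's inequality, w.h.p. $\max_k|Z_k|\le\log n$ for all pieces. Each summand of $\mathcal L$ is at most $Z_k^2$, so the extra category contributes $o(R^2)$. We drop it, and regard $Z$ and $v$ as vectors indexed by the cells. Then $|Z|\le CR\log^3n$.

Let $R'=R\log^4n$. If $|v_k|\le R'$, the $k$th summand equals $Z_kv_k-\frac12v_k^2\{1+\tilde O(R^{-\nu})\}$. If $|v_k|>R'$, concavity bounds it by $-R'^2/3$. It follows that $\mathcal L\le-R'^2/4$ whenever $|v|>R'$, and such parameters are negligible. For the others,

$$
\mathcal L\le Z^\top v-\tfrac12|v|^2+o(R^2),\qquad \sum_k\ell^2\Delta_k^2\lesssim R^{-2\nu-2}. \tag{11}
$$

The bound on $\nabla F$ shows that replacing $\theta$ by $\theta^\circ$ changes each $\Delta_k$ by $O(1/n)$. This preserves (11), so from now on $\Delta$ and $v$ are evaluated at $\theta^\circ$.

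**Step 3: linearization.** Let $d=\log(f/f^\circ)$ on $Q$. We claim that (11) and $\mathcal W$ imply

$$
\|d\|_\infty=o(1),\qquad \|d^2\|_{L^2}\lesssim R^{1-2\nu}. \tag{12}
$$

The $\varrho^\circ$-weighted average of $F-F^\circ$ over cell $k$ is $O(|\Delta_k|)$. Take two cells $k,k'$ that are adjacent in the $t$ direction, and subtract the two averages. The difference is the integral of $f-f^\circ$ over the pair against a weight $\omega(u)$, divided by the cell width. Here $0\le\omega\le1$ and $\int\omega\asymp\ell$. Since $f-f^\circ=f^\circ(\exp d-1)$, there is a probability measure $\Upsilon_k$ on the pair, with density at most $C\ell^{-2}$, such that

$$
D_k:=\int(\exp d-1)\,d\Upsilon_k=O\big((|\Delta_k|+|\Delta_{k'}|)/\ell\big).
$$

By (11), $\sum_k\ell^2D_k^2\lesssim R^{-2\nu}$ and $\max_k|D_k|\lesssim R^{1-\nu}$. The oscillation of $d$ on a pair is $O(\ell R\log n)=o(1)$. Hence $\|d\|_\infty=o(1)$.

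Apply Poincaré's inequality to $\exp d-1$ on each pair, and sum. This gives

$$
\|d\|_{L^2}\le C\ell\|\nabla d\|_{L^2}+\tilde O(R^{-\nu}).
$$

Next write $d=d_1+W_2$, where $d_1=W_1+\log(h/f^\circ)-\log\mathcal Z$. As $d$ is bounded, $|\log\mathcal Z|\lesssim R$, and so $\|d_1\|_{H^{\nu+1}}\lesssim R$. The interpolation inequality $\|\nabla d_1\|_{L^2}\le C(R\|d_1\|_{L^2}+R^{-\nu}\|d_1\|_{H^{\nu+1}})$ and the bounds on $W_2$ give

$$
\|\nabla d\|_{L^2}\le CR\|d\|_{L^2}+\tilde O(R^{1-\nu}).
$$

Since $\ell R\to0$, the last two displays yield $\|d\|_{L^2}\lesssim R^{-\nu}$ and $\|d\|_{H^1}\lesssim R^{1-\nu}$. Ladyzhenskaya's inequality, $\|d^2\|_{L^2}\le C\|d\|_{L^2}\|d\|_{H^1}$, proves (12).

On a square with lower edge $t_j$, we therefore have

$$
(F-F^\circ)(e,t)=(F-F^\circ)(e,t_j)+\int_{t_j}^tf^\circ\{W+\log(h/f^\circ)-\log\mathcal Z\}\,du+\text{remainder},
$$

where the remainder has $L^2$ norm $\tilde O(R^{1-2\nu})$.

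Let $T=V_{m,g}$ with $m=(\varrho^\circ/F^\circ)^{1/2}$ and $g=f^\circ$. Restrict $(\varrho^\circ F^\circ)^{1/2}$ to each cell and normalize it in $L^2(Q)$. Let $\mathsf B$ map a function to its coefficients in this orthonormal system. Then $v=\sqrt n\,\mathsf B\{m(F-F^\circ)\}$, so

$$
v=\sqrt n\,\mathsf BTW+v'+v'',\qquad v'\in\mathcal V,\qquad |v''|\lesssim R^{3-\nu}.
$$

Here $\mathcal V$ is a linear space that depends neither on $W$ nor on the data. It needs one generator per column of cells for the term $(F-F^\circ)(e,t_j)$, and two more for $\log(h/f^\circ)$ and $\log\mathcal Z$. Thus $\dim\mathcal V=O(1/\ell)=o(R^2)$. The term $v''$ changes (11) by $\tilde O(R^{4-\nu})$, which is $o(R^2)$ because $\nu>2$.

**Step 4: the Gaussian integral.** Let $\mathsf P$ be the projection onto $\mathcal V$, and put $A=\sqrt n(\mathrm{Id}-\mathsf P)\mathsf BT$. Maximizing over the component in $\mathcal V$ gives

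$$
\mathcal L\le Z^\top AW-\tfrac12|AW|^2+\tfrac12|\mathsf PZ|^2+o(R^2).
$$

Under the prior, $AW\sim N(0,\Gamma)$ with $\Gamma=AA^*$. The exponential of the right side therefore has prior mean

$$
\det(\mathrm{Id}+\Gamma)^{-1/2}\exp\{\tfrac12Z^\top GZ+o(R^2)\},\qquad G=\Gamma(\mathrm{Id}+\Gamma)^{-1}+\mathsf P .
$$

Note that $0\le G\le\mathrm{Id}$.

We use the following case of Bousquet's (2002) inequality. Suppose that $Y$ is a sum of independent, identically distributed centred vectors of norm at most $b_0$, and that $\operatorname{Cov}Y\le\mathrm{Id}$. Then, with probability at least $1-\exp(-x)$,

$$
|Y|\le\mathbb E|Y|+\sqrt{2x(1+2b_0\mathbb E|Y|)}+b_0x/3 .
$$

For $Y=G^{1/2}Z$ we have $b_0\lesssim R^{-\nu-1}$ and $\mathbb E|Y|\le(\operatorname{tr}G)^{1/2}\lesssim R$. Taking $x=\log^2n$ shows that w.h.p. $Z^\top GZ\le\operatorname{tr}G+o(R^2)$ for all pieces. The prior mean above is thus at most

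$$
\exp\{-\tfrac12\operatorname{tr}\psi(A^*A)+o(R^2)\}. \tag{13}
$$

**Step 5: counting.** We first show that binning does not affect the leading term. By Poincaré's inequality on the cells,

$$
\|(\mathrm{Id}-\mathsf B^*\mathsf B)Tw\|\le C\ell\,\Big\|\nabla\Big(\frac1{F^\circ}\int_{t_j}^tf^\circ w\,du\Big)\Big\|\le C\ell\big(\|w\|_{L^2(Q)}+\|V_{1,f^\circ}\partial_ew\|\big).
$$

Apply Lemma 3(c) to the first term, and Lemma 3(a) with $\nu-1$ in place of $\nu$ to the second. For each fixed $x>0$,

$$
N\big(x/\sqrt n,(\mathrm{Id}-\mathsf B^*\mathsf B)T\big)\le C(\ell\sqrt n/x)^{2/(\nu+1)}=o(R^2).
$$

Let $T_c$ be defined as $T$, with $(\varrho^\chi_{\alpha_0},F_c,f_c)$ in place of $(\varrho^\circ,F^\circ,f^\circ)$. The map $(m,g)\mapsto V_{m,g}$ is bilinear. So Lemma 3(a) shows that $\sup_\tau\tau^{2\kappa}N(\tau,T-T_c)$ is arbitrarily small for small $U$ and large $n$.

Given $\epsilon>0$, Ky Fan's inequality and Lemma 3(b) for $T_c$ now give, for small $U$ and large $n$,

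$$
N(\sqrt x,A)\ge R^2x^{-\kappa}\Big\{\Lambda\int_Q(\varrho^\chi_{\alpha_0}f_c^2/F_c)^\kappa-\epsilon\Big\},\qquad \epsilon\le x\le1/\epsilon .
$$

For small $\epsilon$, (8) and (10) imply $\frac12\operatorname{tr}\psi(A^*A)\ge\{I(c)-2\eta\}R^2$. Summing (13) over the pieces proves (9). $\square$

### A.4 Proof of Proposition 1(ii) and (iii)

The upper bound in (ii) is (9) with $\pi_n$ a point mass at $\vartheta_n$. We prove the lower bound.

**Step 1: recentring.** Take $f_c$ from Lemma 1 and put $P^*=P_{\vartheta_n,f_c}$. For large $n$ we have $P=P_{(\alpha_n,\beta_0+c\alpha_n),f_c}$. The functions $\log F_c$ and $\log\bar F_c$ are Lipschitz on $|t|\le t_0$, so

$$
\|dP/dP^*-1\|_\infty=o(\varepsilon_n). \tag{14}
$$

It follows that $\sum_i\log(dP^*/dP)(z_i)$ has mean and variance $o(R^2)$. We may therefore use $P^*$ in the denominator of (2). Write $\vartheta_n=(\alpha,\beta)$ and $(e,t)=(y-\mathbf x^\top\beta,\mathbf x^\top\alpha)$.

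Let $L_n=(4/a)\log n$ and $\mathbb S_n=[-L_n,L_n]\times[-1,1]$. W.h.p. every selected observation has $|e|\le L_n$. Multiply $\log(f_c/h)$ by a smooth cutoff in $e$, with values in $[0,1]$, that equals one on $\mathbb S_n$ and vanishes for $|e|\ge L_n+1$. Extend the result to an element $w_n\in\mathbb H$ with $\|w_n\|_{\mathbb H}\lesssim1$. Then $h\exp(w_n)$ equals $f_c$ on $\mathbb S_n$, and is at most $C\exp(-a|e|)$ on $\mathbb S$.

Let $\mathcal L(w)$ be the log-likelihood ratio of the field $w_n+w$ against $P^*$. By the Cameron–Martin theorem, we must bound from below

$$
\mathbb E_\Pi\exp\{\mathcal L(W)-\langle w_n,W\rangle-\tfrac12\|w_n\|_{\mathbb H}^2\}, \tag{15}
$$

where $\langle w_n,W\rangle$ is the Gaussian linear functional associated with $w_n$.

For a function $w$ of the errors, let $\mathcal Kw(z)$ be the conditional mean of $w1_{\mathbb S_n}$ given $z$ under $P^*$. Explicitly,

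$$
\mathcal Kw(z)=\frac{1\{|e|\le L_n\}}{F_c(e,t)}\int_{-1}^tf_cw\,du\quad(s=1),\qquad \mathcal Kw(z)=\frac1{\bar F_c(t)}\iint_{\mathbb S_n\cap\{u>t\}}f_cw\quad(s=0).
$$

**Step 2: an auxiliary Gaussian measure.** Define

$$
A_1=\sqrt n\,\mathcal K:\mathbb H\to L^2(P^*),\qquad A_2w=R^{\nu+1}(\log n)^{-k}\,w|_{\mathbb S_n}\in L^2(\mathbb S_n),
$$

and let $A=(A_1,A_2)$. The operator $A_2$ is an artificial penalty, which keeps the field small where the data do not. Cover $\mathbb S_n$ by $O(\log n)$ unit squares and apply Lemma 3(c). For a large fixed $k$, this gives $N(\sqrt x,A_2)\le o(R^2)\,x^{-1/(\nu+1)}$ for all $x>0$. In particular, $\log\det(\mathrm{Id}+A_2^*A_2)=o(R^2)$.

The part of $\mathcal K$ with $s=0$ is uniformly bounded from $\mathbb H$ into $H^{\nu+1}(-t_0,t_0)$. Its counting function is thus at most $C\tau^{-1/(\nu+1)}$, which is $o(\tau^{-2\kappa})$ as $\tau\to0$.

The norm of the part with $s=1$ is at most $\|V_{m,g}w\|$, where $Q=\mathbb S$ and

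$$
g(e,u)=f_c(e,u)/f_c(e,0),\qquad m(e,t)=f_c(e,0)\{\bar\varrho(t)/F_c(e,t)\}^{1/2}.
$$

Here $\bar\varrho$ is the supremum of the densities of $\mathbf x^\top\alpha'$ over $\alpha'$ in a fixed neighbourhood of $\alpha_0$. By C1, it is bounded, vanishes for $|t|>t_0$, and decreases to $\varrho$ almost everywhere as the neighbourhood shrinks. Lemma 3, Ky Fan's inequality and dominated convergence in (8) now give

$$
\tfrac12\operatorname{tr}\psi(A^*A)\le\{I(c)+o(1)\}R^2,\qquad \operatorname{tr}(A\Sigma A^*)=O(R^2), \tag{16}
$$

where $\Sigma=(\mathrm{Id}+A^*A)^{-1}$.

Let $S(w)=n(\mathbb P_n-P)\mathcal Kw$, and identify $S$ with an element of $\mathbb H$. Expanding $W$ in an eigenbasis of $A^*A$ gives

$$
\mathcal G:=\mathbb E_\Pi\exp\{S(W)-\tfrac12\|AW\|^2\}=(\det\Sigma)^{1/2}\exp\{\tfrac12\|\Sigma^{1/2}S\|^2\}.
$$

The normalized integrand defines a Gaussian measure $\mathbb Q$. In coordinates from an orthonormal basis of $\mathbb H$, it has mean $\Sigma S$ and covariance $\Sigma$.

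By (14), the covariance form of $S$ equals $\{1+o(1)\}\|A_1w\|^2-n(P\mathcal Kw)^2$. The subtracted form has rank one and is at most $2\|A_1w\|^2$. So $Y=\Sigma^{1/2}S$ has covariance $\Gamma\le2\,\mathrm{Id}$, with

$$
\operatorname{tr}\Gamma=\operatorname{tr}(A_1\Sigma A_1^*)+o(R^2)=\operatorname{tr}(A\Sigma A^*)+o(R^2).
$$

The last step uses $\operatorname{tr}(A_2\Sigma A_2^*)\le\log\det(\mathrm{Id}+A_2^*A_2)$.

Since $|\mathcal Kw|\le C\|w\|_{\mathbb H}$, the vector $Y$ is a sum of independent centred terms of bounded norm. Hence $\operatorname{Var}\|Y\|^2\le C\operatorname{tr}\Gamma+2\operatorname{tr}\Gamma^2=O(R^2)$. Together with (16), this gives

$$
\log\mathcal G=-\tfrac12\operatorname{tr}\psi(A^*A)+o_p(R^2)\ge-I(c)R^2-o_p(R^2). \tag{17}
$$

**Step 3: the size of a draw from $\mathbb Q$.** Draw $w$ from $\mathbb Q$ given the data. Probabilities in this step and the next refer to the joint distribution. The second-moment operator of $w$ is

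$$
\Sigma+\Sigma\operatorname{Cov}(S)\Sigma\le3\Sigma\le3\,\mathrm{Id}.
$$

The first inequality and (16) give $\|Aw\|=O_p(R)$, and so $\|w\|_{L^2(\mathbb S_n)}\lesssim R^{-\nu}$ w.h.p.

The second inequality shows that every non-negative quadratic form in $w$ has mean at most three times its prior mean. Fix $1<r<2<r'<\nu$. Then w.h.p. $\|w\|_{H^{r'}(\mathbb S_n)}\lesssim1$ and $|\langle w_n,w\rangle|\lesssim1$. By stationarity,

$$
\sum_{j\in\mathbb Z}(1+|j|)^{-3/2}\|w\|^2_{H^r([j,j+1]\times[-1,1])}=O_p(1).
$$

By Sobolev embedding, w.h.p. $|w(e,u)|\le a|e|/2$ on $\mathbb S\setminus\mathbb S_n$.

Fix $0<\delta<(\nu-2)/2$, and take $r$ close to $1$ and $r'$ close to $\nu$. Interpolation gives, on $\mathbb S_n$ and w.h.p.,

$$
\|w\|_\infty\lesssim\|w\|_{H^r}\lesssim R^{1-\nu+\delta},\qquad \|w^2\|_{L^2}\lesssim R^{1-2\nu+\delta}. \tag{18}
$$

The last bound is smaller than $\varepsilon_n$ by a power of $R$.

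**Step 4: expansion of the likelihood.** Put $\phi=\mathcal K(\exp w-1)$ and $g=\log(1+\phi)-\mathcal Kw$. W.h.p. the region outside $\mathbb S_n$ contributes $O(n^{-2})$ to the normalizing constant and to the non-selection probabilities. Using $\log(1+P^*\phi)\le P^*\phi$, we obtain

$$
\begin{aligned}
\mathcal L(w)&\ge n\mathbb P_n\log(1+\phi)-nP^*\phi-o(1)\\
&=S(w)+nP^*\{\log(1+\phi)-\phi\}+n(P-P^*)\log(1+\phi)+n(\mathbb P_n-P)g-o(1).
\end{aligned}
$$

Both $|\phi-\mathcal Kw|$ and $|g|$ are at most $C\mathcal K(w^2)$. By (18), their $L^2(P^*)$ norms are $o_p(\varepsilon_n)$. Also $\|\mathcal Kw\|_{L^2(P^*)}=O_p(\varepsilon_n)$ and $\|\phi\|_\infty=o_p(1)$. The second term therefore equals $-\frac12\|A_1w\|^2+o_p(R^2)$. The third is $o_p(R^2)$ by (14).

For the fourth term, let

$$
\mathbb B=H^r([-L_n,L_n]\times[-t_0,t_0])\oplus H^r([-t_0,t_0]),
$$

with one summand for each value of $s$. Elements of the first summand are extended by zero for $|e|>L_n$. Since $r>1$, point evaluations on this Hilbert space have norm $\tilde O(1)$. A second-moment calculation shows that the dual norm of $\mathbb P_n-P$ is $\tilde O(n^{-1/2})$ w.h.p.

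Moreover, $H^r(\mathbb S_n)$ and $\mathbb B$ are Banach algebras, with constants $\tilde O(1)$. The map $\mathcal K:H^r(\mathbb S_n)\to\mathbb B$ has norm $\tilde O(1)$. This follows from C2 for integer orders, and then by interpolation. The power series of $g$ in $w$ has no constant or linear term, so $\|g\|_{\mathbb B}\lesssim\|w\|_{H^r}^2$. Thus, w.h.p.,

$$
n|(\mathbb P_n-P)g|\lesssim\sqrt n\,R^{2-2\nu+2\delta}=R^{4-\nu+2\delta},
$$

which is $o(R^2)$ even after the logarithmic factors.

We have shown that the exponent in (15), evaluated at $w$, is at least $S(w)-\frac12\|Aw\|^2-o_p(R^2)$. Hence, for each $\eta>0$, w.h.p. this bound holds with error $\eta R^2$ on a set of $\mathbb Q$-probability at least $1/2$. Then (15) is at least $\frac12\mathcal G\exp(-\eta R^2)$, and (17) proves (ii).

For (iii), the integrand in (4) is at most $Cf_0^\kappa$, uniformly in $c$. This gives finiteness and continuity. The map $c\mapsto(f_0+c\,\partial_eF_0)^{2\kappa}$ is concave on $[c_-,c_+]$. It is strictly concave wherever $\partial_eF_0\ne0$, which is a set of positive measure. $\square$

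### A.5 Proofs of the corollaries and Proposition 2

Fix $c\in(c_-,c_+)$. Let $B_n\subset\Theta$ be a ball of radius $1/n$ whose centre is within $o(\varepsilon_n)$ of $(\alpha_n,\beta_0+c\alpha_n)$. Proposition 1(ii) holds along every sequence of points of $B_n$. Therefore, for each $\eta>0$,

$$
\sup_{\theta\in B_n}P^n\big[\log m_n(\theta)<-\{I(c)+\eta\}R^2\big]\to0 .
$$

By Fubini's theorem, w.h.p. this inequality holds on at most half of the prior mass of $B_n$. If $\log\pi(B_n)=o(R^2)$, it follows that

$$
\log\int m_n\,d\pi\ge-I(c)R^2-o_p(R^2). \tag{19}
$$

*Proof of Corollary 1.* Let $c$ approach a minimizing endpoint in (19). This gives $\log\int m_n\,d\pi\ge-I_*R^2-o_p(R^2)$. By strict concavity, the minimum in Proposition 1(i) for $A=\Theta\setminus U$ exceeds $I_*$. Take the ratio of the two bounds. $\square$

*Proof of Corollary 2.* Strict concavity gives $I(0)>I_*$. If $\gamma$ omits a true exclusion restriction from the outcome equation, then $\Theta_\gamma$ meets the segment at most in $\theta_0$. By Proposition 1(i),

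$$
\log\int m_n\,d\pi_\gamma\le-I(0)R^2+o_p(R^2).
$$

For $\gamma_0$, equality follows from (19) with $c=0$.

For all but finitely many $c$, the non-zero coefficients of $\theta_c$ are exactly those listed in $\gamma_1$. So (19) and Proposition 1(i) give $\log\int m_n\,d\pi_{\gamma_1}=-I_*R^2+o_p(R^2)$. Both claims follow, since there are finitely many models. $\square$

*Proof of Proposition 2.* If $\rho_n(\theta)\le r$, then $\alpha=\pm\alpha_n+O(r)$ and $\beta-\beta_0=c\alpha_n+O(r)$ for some $c$. When $\beta_j=0$, the $j$th coordinate gives $|c\delta_n|=O(r)$. Thus

$$
|\beta-\beta_0|\le C\rho_n(\theta)/|\delta_n|\qquad\text{on }\Theta\cap\{\beta_j=0\}. \tag{20}
$$

For (i), apply (19) with $c=0$, and Lemma 2(a) with $r_n$ a large multiple of $\varepsilon_n$. Since $n\varepsilon_n^2=R^2$, the posterior concentrates on $\{\rho_n<r_n\}$. Now use (20).

For (ii), set the $j$th outcome coefficient of $(\alpha_n,\beta_0+c\alpha_n)$ to zero. This moves the point by $|c\delta_n|=o(\varepsilon_n)$. The ball of radius $1/n$ around the new point has prior mass at least $n^{-C}$. So (19) holds for every $c\in(c_-,c_+)$, and the proof of Corollary 1 applies.

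For (iii), let $\hat\theta$ minimize $|\mathbb P_nM_\theta|$ over $\Theta\cap\{\beta_j=0\}$. At the true parameter, $PM_\theta=0$. Hence (6) gives $\rho_n(\hat\theta)=O_p(n^{-1/2})$, and (20) completes the proof. $\square$
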